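# A short proof of the Cheng–Higham bounds for modified Cholesky factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The modified Cholesky algorithm of Cheng and Higham factorizes a real symmetric matrix as $PAP^T=L\widetilde DL^T$ and raises to a tolerance $\delta\ge0$ those eigenvalues of $\widetilde D$ that lie below it. This yields a factorization of a positive semidefinite matrix $A+E$. Their main result, which holds in exact arithmetic, gives a sufficient condition for $E=0$, bounds $\|E\|_2$ when $A$ has a negative eigenvalue, and bounds $\kappa_2(A+E)$ when $\delta>0$. We prove this result with the original constants. Six eigenvalue comparisons based on Ostrowski's theorem are replaced by one change of variables, in which $A$, $E$, $A+E$, and $P^TLL^TP$ are all diagonal. The proof is self-contained apart from the spectral theorem and elementary properties of norms. The same change of variables also gives a smaller constant in the bound for $\|E\|_2$ and a bound for $\|E\|_F$.

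**Key words.** modified Cholesky factorization, symmetric indefinite factorization, bounded Bunch–Kaufman pivoting, congruence, positive semidefinite ordering

**AMS subject classifications.** 65F05, 15A45

## 1. Introduction

When a Newton method meets a Hessian $A$ that is not positive definite, a standard remedy is to factorize a nearby positive definite matrix $A+E$ instead. Following Schnabel and Eskow [11], one asks four things of such a modified Cholesky factorization.

- **O1.** A matrix that is safely positive definite is left unchanged.
- **O2.** Otherwise, $E$ is comparable in norm to the smallest perturbation that would suffice.
- **O3.** The condition number of $A+E$ is under control.
- **O4.** The work is essentially that of one Cholesky factorization.

The algorithms of Gill, Murray, and Wright [4] and of Schnabel and Eskow [11] enlarge diagonal entries during the elimination. Moré and Sorensen [10] proposed instead to complete a factorization

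$$PAP^T=L\widetilde DL^T \tag{1.1}$$

and then to alter its middle factor. Here $P$ is a permutation matrix, $L$ is unit lower triangular, and $\widetilde D$ is symmetric and block diagonal with blocks of order at most 2. Cheng and Higham [2] combined this idea with the bounded Bunch–Kaufman (BBK) pivoting of Ashcraft, Grimes, and Lewis [1]. Surveys of these methods are given by Fang and O'Leary [3] and McSweeney [9].

The main result of [2] is a set of a priori bounds, numbered (3.3) and (3.5)–(3.8) there, that quantify O1–O3. The only proof known to us passes back and forth between the eigenvalues of $A$, $E$, and $A+E$ and those of their middle factors, using Ostrowski's theorem for each passage.

Our purpose is to give a simpler proof. In outline, we measure all the matrices against

$$G=P^TLL^TP \tag{1.2}$$

rather than against the identity. In variables that turn $x^TGx$ into a sum of squares and diagonalize $\widetilde D$, the algorithm is the scalar map $d\mapsto\max(\delta,d)$, and the bounds for $E$ and $A+E$ can be read off together.

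Section 2 bounds $L$, and section 3 states and proves the full result. Section 4 compares the two proofs. Section 5 contains two further bounds, on which the main proof does not depend.

All matrices are real and arithmetic is exact. For symmetric $X$ and $Y$, we write $X\preceq Y$ if $x^TXx\le x^TYx$ for all $x$. We set

$$m=\lambda_{\min}(LL^T)>0,\qquad M=\lambda_{\max}(LL^T),$$

so that $\kappa_2(LL^T)=M/m$ and

$$mI\preceq G\preceq MI. \tag{1.3}$$

## 2. The pivoting strategy

Each stage of the factorization (1.1) permutes a pivot block of order 1 or 2 to the leading position, eliminates the entries below it, and continues with the Schur complement. Let $(a_{ij})$ be the current Schur complement and put $\gamma_j=\max_{k\ne j}|a_{kj}|$ and $\alpha=(1+\sqrt{17})/8$.

**Algorithm BBK** ([1]). *If $|a_{11}|\ge\alpha\gamma_1$, take $a_{11}$ as the pivot; when $\gamma_1=0$ the multipliers are zero. Otherwise set $i=1$ and proceed as follows.*

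1. Let $r\ne i$ be the first index with $|a_{ri}|=\gamma_i$.
2. If $|a_{rr}|\ge\alpha\gamma_r$, take $a_{rr}$ as the pivot and stop.
3. If $\gamma_r=\gamma_i$, take the principal submatrix in rows $i$ and $r$ as the pivot and stop.
4. Set $i=r$ and return to step 1.

Since $\gamma_r\ge|a_{ri}|=\gamma_i$, step 4 strictly increases $\gamma_i$, so the search ends. A $2\times2$ pivot satisfies

$$|a_{ri}|=\gamma_i=\gamma_r=:\gamma>0,\qquad |a_{ii}|,\,|a_{rr}|<\alpha\gamma, \tag{2.1}$$

and in particular it is nonsingular. The following bounds are those of [1] and [2].

**Lemma 2.1.** *For the BBK factorization of a symmetric $A\in\mathbb R^{n\times n}$, the entries of $L$ have modulus at most $c=2.781$, and*

$$1\le M\le\operatorname{trace}(G)\le4n^2-3n,\qquad 1\le m^{-1}\le(3.781)^{2n-2}. \tag{2.2}$$

*Proof.* A $1\times1$ pivot gives multipliers of modulus at most $1/\alpha<c$. For a $2\times2$ pivot, the multipliers $x,y$ in row $k$ solve

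$$a_{ii}x+a_{ri}y=a_{ki},\qquad a_{ri}x+a_{rr}y=a_{kr}.$$

Let $t=\max(|x|,|y|)$. By (2.1), the equation in which $a_{ri}$ multiplies the unknown of larger modulus gives $\gamma t\le\gamma+\alpha\gamma t$. Hence $t\le1/(1-\alpha)<c$. Later interchanges only reorder the multipliers within each column.

As $(LL^T)_{11}=1$, we have $m\le1\le M$. As $c^2<8$, we have $M\le\operatorname{trace}(G)=\|L\|_F^2\le n+4n(n-1)$.

If $\|Lv\|_\infty\le1$, then $|v_k|\le1+c\sum_{j<k}|v_j|$, so $|v_k|\le(1+c)^{k-1}$ by induction. Thus $\|L^{-1}\|_\infty\le(1+c)^{n-1}$, and reversing the order of the indices gives the same bound for $L^{-T}$. The eigenvalue $m^{-1}$ of $L^{-T}L^{-1}$ is at most the product of these two norms. □

## 3. The modified Cholesky algorithm

The algorithm is defined through a nearness problem. For symmetric $B$ and $\delta\ge0$, let

$$\mu(B,\delta)=\min\{\,\|X\|:X=X^T,\ B+X\succeq\delta I\,\},$$

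with a subscript to indicate the norm. The solution is known [5], [2, Thm. 3.1], and we include a proof.

**Lemma 3.1.** *Let $B=Q\operatorname{diag}(d_i)Q^T$ with $Q$ orthogonal, and let $\tau_i=\max(0,\delta-d_i)$. Then*

$$\mu_F(B,\delta)=\Bigl(\sum_i\tau_i^2\Bigr)^{1/2},\qquad \mu_2(B,\delta)=\max_i\tau_i.$$

*The matrix $Q\operatorname{diag}(\tau_i)Q^T$ attains both minima and is the only minimizer in the Frobenius norm. The matrix $\mu_2(B,\delta)I$ also attains the 2-norm minimum.*

*Proof.* If $X$ is admissible, then $Y=Q^TXQ$ has $y_{ii}\ge\delta-d_i$, so $|y_{ii}|\ge\tau_i$. Hence $\|X\|_2\ge\max_i\tau_i$ and $\|X\|_F^2\ge\sum_i\tau_i^2$, and equality in the latter forces $Y=\operatorname{diag}(\tau_i)$. The two matrices in the statement are admissible and have the stated norms. □

**Algorithm MC** ([2]). *The input is a symmetric $A\in\mathbb R^{n\times n}$ and a tolerance $\delta\ge0$.*

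1. Obtain (1.1) by BBK pivoting.
2. Let $F$ be the symmetric matrix of least Frobenius norm with $\widetilde D+F\succeq\delta I$, and return $P$, $L$, and $\widetilde D+F$.

The output is a factorization $P(A+E)P^T=L(\widetilde D+F)L^T$, where $E=P^TLFL^TP$. In Lemma 3.1 with $B=\widetilde D$ we may take $Q$ block diagonal, so step 2 can be done one block at a time.

We can now state the main result. It is due to Cheng and Higham [2, section 3], except that in (a) they give only the condition for $E=0$.

**Theorem 3.2.** *Let Algorithm MC be applied to a symmetric $A\in\mathbb R^{n\times n}$ with $\delta\ge0$. Then $m$ and $M$ satisfy (2.2), the matrices $E$ and $A+E$ are positive semidefinite, and the following hold.*

(a) *If $\lambda_{\min}(A)\ge0$, then $\|E\|_2\le\max(0,\,\delta M-\lambda_{\min}(A))$. In particular, $E=0$ if $\lambda_{\min}(A)\ge\delta M$.*

(b) *If $\lambda_{\min}(A)<0$, then*

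$$\|E\|_2\le M\Bigl(\delta-\frac{\lambda_{\min}(A)}{m}\Bigr).$$

(c) *In all cases $\lambda_{\min}(A+E)\ge\delta m$ and $\|A+E\|_2\le M\max(\delta,\lambda_{\max}(A)/m)$. Hence, if $\delta>0$,*

$$\kappa_2(A+E)\le\frac Mm\max\Bigl(1,\frac{\lambda_{\max}(A)}{m\,\delta}\Bigr).$$

*Proof.* The bounds (2.2) were proved in Lemma 2.1. Write $\widetilde D=Q\operatorname{diag}(d_i)Q^T$ with $Q$ orthogonal, and set $S=P^TLQ$. By Lemma 3.1, in the variables $z=S^Tx$ we have

$$
\begin{aligned}
x^TGx&=\sum_i z_i^2, & x^TEx&=\sum_i\max(0,\delta-d_i)\,z_i^2,\\
x^TAx&=\sum_i d_iz_i^2,\qquad & x^T(A+E)x&=\sum_i\max(\delta,d_i)\,z_i^2.
\end{aligned}\tag{3.1}
$$

Since $S$ is nonsingular, $z$ ranges over all of $\mathbb R^n$. So $aG\preceq A\preceq bG$ means that $a\le d_i\le b$ for every $i$, and then (3.1) gives

$$0\preceq E\preceq\max(0,\delta-a)\,G,\qquad \delta G\preceq A+E\preceq\max(\delta,b)\,G. \tag{3.2}$$

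By (1.3) and $\lambda_{\min}(A)I\preceq A\preceq\lambda_{\max}(A)I$, we may take

$$a=\begin{cases}\lambda_{\min}(A)/M,&\lambda_{\min}(A)\ge0,\\ \lambda_{\min}(A)/m,&\lambda_{\min}(A)<0,\end{cases}\qquad b=\frac{\max(0,\lambda_{\max}(A))}{m}.$$

In (3.2), replace $G$ by $MI$ in the two upper bounds and by $mI$ in the lower bound for $A+E$. The result is (a), (b), and (c). □

The estimate for negative definite $A$ in [2, section 5] also follows from (3.1). In that case every $d_i$ is negative, so $E=\delta G-A$. Since $\|G\|_F\le\operatorname{trace}(G)$ and $\mu_F(A,\delta)\ge\|A\|_F$, we obtain

$$\frac{\|E\|_F}{\mu_F(A,\delta)}\le1+\frac{(4n^2-3n)\,\delta}{\|A\|_F}.$$

## 4. Comparison with the earlier proof

Ostrowski's theorem [7, p. 224] says that, for symmetric $B$ and nonsingular $S$, the $k$th eigenvalue of $SBS^T$ equals that of $B$ times a factor lying between the extreme eigenvalues of $SS^T$. Its usual proof rests on the minimax characterization of eigenvalues. In [2] it supplies six comparisons:

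- $\lambda_{\min}(\widetilde D)$ with $\lambda_{\min}(A)$, once for each sign;
- $\lambda_{\max}(\widetilde D)$ with $\lambda_{\max}(A)$;
- $\lambda_{\max}(E)$ with $\lambda_{\max}(F)$;
- each of the two extreme eigenvalues of $A+E$ with that of $\widetilde D+F$.

These are assembled into separate chains of inequalities for O1, O2, and O3.

That argument is not long, and because it involves only extreme eigenvalues, each use of Ostrowski's theorem could be replaced by a Rayleigh quotient estimate. The six comparisons and the separate chains would remain, however. The proof in section 3 has no such intermediate stage. It obtains (3.2) by comparing coefficients in (3.1), and it needs no theorem on the behavior of eigenvalues under congruence. Objectives O1 and O2 become two cases of one inequality, which also covers the range $0\le\lambda_{\min}(A)<\delta M$, where [2] states no bound for $\|E\|_2$.

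The supporting facts are proved here as well. In [2], Lemma 3.1 is stated with a reference to [5], the bound on the multipliers comes from [1] through the inverse of a $2\times2$ pivot, and the bound on $L^{-1}$ is quoted from [6].

The individual tools are classical. Simultaneous diagonalization by congruence is textbook material [7, section 7.6], and Moré and Sorensen [10] used the eigenvectors of the middle factor, transformed by $L^{-T}$, to construct directions of negative curvature. In Lemma 2.1, the multiplier bound uses the familiar argument for diagonally dominant systems (see Varah [12]), and the bound on $L^{-1}$ is the standard substitution estimate [6, Chap. 8]. Our contribution is the reduction of the analysis to (3.1) and (3.2).

## 5. Two further bounds

In Theorem 3.2(b) the coefficient of $|\lambda_{\min}(A)|$ is $\kappa=M/m$. The variables of section 3 allow us to replace it by the Kantorovich constant

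$$K=\frac{(M+m)^2}{4Mm}=\frac{(\kappa+1)^2}{4\kappa}\le\kappa,$$

which is about $\kappa/4$ for large $\kappa$. They also give a Frobenius norm bound for every symmetric $A$. We have not seen these two bounds stated before. The estimate (5.2) below comes from the standard proof of the matrix Kantorovich inequality; see Marshall and Olkin [8].

**Theorem 5.1.** *Under the assumptions of Theorem 3.2,*

$$\|E\|_F\le K\,\mu_F(A,\delta M).$$

*If in addition $\lambda_{\min}(A)<0$, then*

$$\|E\|_2\le\delta M+K\,|\lambda_{\min}(A)|.$$

*Proof.* Take $S$ and $d_i$ as in (3.1). Let $J$ be the diagonal matrix whose $i$th diagonal entry is 1 if $d_i<\delta$ and 0 otherwise. Put $Z=SJS^{-1}$ and $W=SJS^T$. Since $G=SS^T$ and $A=S\operatorname{diag}(d_i)S^T$,

$$E=Z(\delta G-A)Z^T=\delta W-ZAZ^T,\qquad W\preceq G\preceq MI. \tag{5.1}$$

The eigenvalues of $H=S^TS$ lie in $[m,M]$, and $mM/t\le m+M-t$ for $t$ in that interval. Hence $mMH^{-1}\preceq(m+M)I-H$. Multiplying by $SJ$ on the left and by $JS^T$ on the right gives

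$$mM\,ZZ^T\preceq(m+M)W-W^2\preceq\tfrac14(m+M)^2I, \tag{5.2}$$

so $\|Z\|_2^2\le K$. If $\lambda_{\min}(A)<0$, then $-ZAZ^T\preceq|\lambda_{\min}(A)|\,ZZ^T$, and the 2-norm bound follows from (5.1) and $E\succeq0$.

Now let $X$ attain $\mu_F(A,\delta M)$. Then $A+X\succeq\delta MI\succeq\delta G$, so (5.1) gives $0\preceq E\preceq Y$, where $Y=ZXZ^T$. Both $Y-E$ and $Y+E$ are positive semidefinite, and therefore

$$\|Y\|_F^2-\|E\|_F^2=\operatorname{trace}\bigl((Y-E)(Y+E)\bigr)\ge0.$$

Thus $\|E\|_F\le\|Y\|_F\le\|Z\|_2^2\,\|X\|_F\le K\mu_F(A,\delta M)$. □

## 6. Concluding remarks

The Cheng–Higham bounds for $E$ and $A+E$ all come from the pair of inequalities (3.2), with the factors $m$ and $M$ arising only from the conversion between $G$ and $I$. The pivoting strategy enters only through Lemma 2.1. Consequently, parts (a)–(c) of Theorem 3.2 and Theorem 5.1 hold whenever step 2 of Algorithm MC is applied to a factorization (1.1) with $L$ nonsingular and $\widetilde D$ symmetric.

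We have not improved the exponential bound for $m^{-1}$ in (2.2). The cost of the pivot search (objective O4) and the effect of rounding errors are separate from the bounds proved here, and are discussed in [1] and [2].
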